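\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}\def\C{\mathbb C}\def\Z{\mathbb Z}\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\tr{\operatorname{tr}}\def\co{\operatorname{co}}\def\Im{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Operator identifiability and the linear law for the capacity pre-log of doubly dispersive Rayleigh channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pfander and Walnut observed that the time left for data after sounding a channel decreases linearly with the area of its spreading support $S$, and proposed this time as a measure of capacity. We ask when Shannon's measure obeys the same law. We study the continuous-time noncoherent Rayleigh channel with uncorrelated scattering, without approximate diagonalization. Capacity means maximal mutual information per degree of freedom, with duration and bandwidth tending to infinity before the signal-to-noise ratio.

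If $\Omega$ is compact with area less than one, we prove that the capacity pre-log is exactly $1-|S|$ for every integrable scattering function whose support $S\subseteq\Omega$ has area below a positive threshold depending on $\Omega$. No threshold is needed if $\Omega$ is convex with area at most $4/17$. If $\Omega$ is open with area greater than one, then it contains supports of every area $s\in(0,1]$ whose pre-log exceeds $1-s$ by at least a positive multiple of $s^2$. Thus area alone does not determine the pre-log, and the linear law for sparse channels has the same critical area as operator identification. The converse rests on a lower bound for determinants of operators with bandlimited symbol.
\end{abstract}

\tableofcontents

\section{Introduction}

A receiver that does not know a time-varying channel must spend part of the signal space on learning it. This paper determines the size of that part for a large class of channels, and relates the answer to the theory of operator sampling.

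\subsection{Identification and communication}

For $u=(t,\nu)\in\R^2$ let $\pi(u)f(r)=e^{2\pi i\nu(r-t/2)}f(r-t)$. The operator Paley-Wiener space $OPW^2(\Omega)$ consists of the operators
$$H_\eta=\int\eta(u)\,\pi(u)\,du,\qquad \eta\in L^2(\Omega),$$
and $\|H_\eta\|_{HS}=\|\eta\|_2$. A distribution $g$ {\em identifies} this space if $\|Hg\|_2$ and $\|H\|_{HS}$ are equivalent norms on it. As predicted by Kailath and Bello \cite{Kai62,Bel69}, an identifier exists when $\Omega$ is compact with area $|\Omega|<1$, and none exists when $\Omega$ is open with $|\Omega|>1$ \cite{KP05,PW06}.

Pfander and Walnut showed that a channel with compact spreading support $S$, $|S|<1$, can be sounded in a fraction of the time close to $|S|$. They interpret the remaining fraction $1-|S|$ as a capacity \cite[Theorem II.22 and Remark II.24]{PW15}. Their notion describes one way of using the channel. To test it against Shannon's notion, one has to consider all inputs, including those that identify the channel badly. Such inputs leave part of the fading unobserved, and this might be to the advantage of the transmitter.

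\subsection{Channel model and capacity}

A {\em scattering function} is a nonzero $\gamma\ge0$ in $L^1(\R^2)$ for which $S=\{\gamma>0\}$ is bounded. We call $S$ the spreading support. The wide-sense stationary uncorrelated scattering (WSSUS) Rayleigh channel maps $x\in L^2(\R)$ to
$$y=Hx+n,\qquad Hx=\int\sqrt{\gamma(u)}\,\xi(u)\,\pi(u)x\,du .$$
Here $\xi$ and $n$ are standard complex white noises on $S$ and $\R$, independent of each other and of $x$. Neither terminal knows $\xi$. For fixed $x$, the vector $Hx$ is Gaussian with trace class covariance
$$K_x=\int\gamma(u)\,\pi(u)x\otimes\pi(u)x\,du .$$

\begin{definition}\label{def:cap}
A random $x\in L^2(\R)$ is {\em admissible} for duration $T$, bandwidth $W$ and signal-to-noise ratio $\rho$ if
$$\E\|x\|^2\le\rho\,TW,\qquad \E\int_{|t|>T/2}|x|^2+\E\int_{|\nu|>W/2}|\widehat x|^2\le TW .$$
With the supremum taken over admissible inputs, the {\em upper pre-log} is
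$$\chi^+(\gamma)=\limsup_{\rho\to\infty}\ \limsup_{T,W\to\infty}\ \frac{\sup I(x;y)}{TW\log\rho}.$$
The {\em lower pre-log} $\chi^-(\gamma)$ is defined with lower limits. If the two agree, we write $\chi(\gamma)$. The {\em linear law} is the identity $\chi(\gamma)=1-|S|$.
\end{definition}

\begin{remark}
There is no peak constraint, the input may depend on $\rho$, and the receiver sees all of $y$. As in \cite{DMB12}, capacity is defined by mutual information, and we do not prove a coding theorem. The order of the limits is part of the definition. We make no claim about $\rho\to\infty$ at fixed bandwidth.
\end{remark}

\subsection{Relation to other work}

For discrete-time flat Gaussian fading under a peak constraint, Lapidoth proved that the pre-log is the measure of the set where the Doppler spectrum vanishes \cite{Lap05}. Kannu and Schniter obtained a linear law for a doubly selective block model with continuously distributed inputs \cite{KS10}.

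The WSSUS channel is commonly studied by expanding it in a Gabor system and dropping the off-diagonal terms \cite{DSBS10,DMBSS11}. Durisi, Morgenshtern and B\"olcskei point out that it is unclear whether this is legitimate at high signal-to-noise ratio \cite{DMB12}. They treat those terms as noise to obtain a lower bound, and use the channel without fading as an upper bound. These bounds do not determine the pre-log. Discretization is known to change the pre-log in related models \cite{DKDRM14}. We know of no published matching converse for the continuous-time WSSUS channel.

Our proofs borrow several ideas. The chain rule argument for the lower bound is standard; see \cite{DSBS10}. Lemma~\ref{lem:product} is a noncommutative analogue of Gelfond's inequality for products of polynomials, proved by the maximum point method of Wiman and Valiron \cite{Hay74}. The passage from products to determinants resembles arguments for amenable groups \cite{Ele03,LT14}. Lemma~\ref{lem:root} uses the Ohsawa-Takegoshi theorem in the manner of Demailly \cite{Dem92}. The inputs that violate the linear law are built from the identifiers of \cite{PW15}.

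\section{Main results}

\subsection{The critical area for the linear law}

We fix a region $\Omega$ of possible delays and Doppler shifts and consider channels whose scatterers occupy part of it. We write $\co\Omega$ for the closed convex hull.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[{\rm (a)}] Let $\Omega\subseteq\R^2$ be compact with $|\Omega|<1$. Then
$$s_0(\Omega)=\sup_{0<\tau\le1}\ \tau\,\big(1-|\Omega+\tau\co\Omega|\big)$$
is positive, and every scattering function with $S\subseteq\Omega$ and $|S|\le s_0(\Omega)$ satisfies
$$\chi(\gamma)=1-|S| .$$
\item[{\rm (b)}] Let $\Omega\subseteq\R^2$ be open with $|\Omega|>1$. For every $s\in(0,1]$ there is a finite union of rectangles $S\subseteq\Omega$ with $|S|=s$ and
$$\chi^-(\one_S)\ge1-s+\frac15\Big(1-\frac1{|\Omega|}\Big)s^2 .$$
\end{enumerate}
\end{theorem}

\begin{remark}
(1) The hypotheses on $\Omega$ in (a) and (b) are those of the identification theorem quoted in the introduction.

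\noindent(2) If $\Omega$ is convex, then $|\Omega+\tau\co\Omega|=(1+\tau)^2|\Omega|$. The choice $\tau=(1-|\Omega|)/6$ gives $s_0(\Omega)\ge(1-|\Omega|)^2/12$. The choice $\tau=1/2$ gives $s_0(\Omega)\ge|\Omega|$ when $|\Omega|\le4/17$. Hence {\em the linear law holds for every scattering function supported in a convex set of area at most $4/17$.} Models of land-mobile channels use rectangles of area at most about $10^{-3}$ \cite{DMB12}.

\noindent(3) For each $s\le4/17$, a square of area $s$ and the set in (b) give different pre-logs. So area does not determine the pre-log, however small it is. Taking for $\Omega$ a set from (b) shows that the restriction on $|S|$ in (a) cannot be dropped in general.
\end{remark}

\subsection{Bounds for an arbitrary spreading support}

Part (a) follows from the first assertion of the next theorem. The second assertion shows that the excess in part (b) has the largest possible order in $s$.

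\begin{theorem}\label{thm:bounds}
For every scattering function and every $\tau\in(0,1]$,
\begin{equation}\label{eq:bounds}
1-|S|\le\chi^-(\gamma)\le\chi^+(\gamma)\le\max\big\{1-|S|,\ 1-\tau+\tau\,|\overline S+\tau\co S|\big\}.
\end{equation}
Moreover, if $|S|\le1$ then $\chi^+(\gamma)\le1/(1+|S|)\le 1-|S|+|S|^2$.
\end{theorem}

The idea of the upper bound is as follows. An input that identifies the channel badly is almost annihilated by some bandlimited operator. We reveal such an operator to the receiver, at a cost that we can bound. Wherever its symbol is large, the operator determines the input almost completely, so little further information can be carried there.

\subsection{Determinants of bandlimited operators}

The last step requires that an operator with a large bandlimited symbol have few small singular values. Let $\varphi(t)=2^{1/4}e^{-\pi t^2}$, $\varphi_z=\pi(z)\varphi$ and $Vf(z)=\langle f,\varphi_z\rangle$. Then $V:L^2(\R)\to L^2(\R^2)$ is an isometry, and $A_a=V^*aV$ is the localization operator with symbol $a$.

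For $u=(t,\nu)$ and $z\in\C^2$ put $[u,z]=\nu z_1-tz_2$ and $e_u(z)=e^{2\pi i[u,z]}$. The {\em spectrum} of a function on $\R^2$ refers to its expansion in the characters $e_u$. Let $D_r$ be the closed disc of radius $r$ about the origin.

\begin{theorem}\label{thm:det}
For $r>0$ and $0<\epsilon<1$ there is $\rho_0$ such that, for all $\rho\ge\rho_0$ and all $a\in L^2(\R^2)$ with spectrum in $D_r$,
$$\log\det(1+\rho A_a^*A_a)\ge(1-\epsilon)\int\log\big(1+\rho^{1-\epsilon}|a(z)|^2\big)\,dz-\|a\|_2^2 .$$
\end{theorem}

The radius $r$ need not be small, so no approximate diagonalization is involved.

\section{Proofs of Theorems}

\subsection{Preliminaries}

Throughout, $L=\log\rho$ is large and $N=TW$. Constants $C$ do not depend on $\rho$, $T$, $W$ or the input. We write $O(N)$ for a quantity bounded by $CN$ once $T,W$ are large in terms of $\rho$. We write $o(N)$ if the quotient by $N$ tends to zero as $T,W\to\infty$ at fixed $\rho$. We write $o(NL)$ if the quotient by $NL$ tends to zero in the iterated limit of Definition~\ref{def:cap}. All these bounds are uniform in the input.

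\subsubsection{Determinants}

For a positive trace class operator $A$, or its quadratic form, put $\ell(A)=\log\det(1+A)$. This functional is increasing and concave, $\ell(A)\le\tr A$, and $\ell(X^*X)=\ell(XX^*)$. The difference
\begin{equation}\label{eq:submod}
\ell(A+B)-\ell(A)=\ell\big(B^{1/2}(1+A)^{-1}B^{1/2}\big)
\end{equation}
decreases in $A$, so $\ell$ is subadditive. If unit vectors $f_z$ satisfy $\int f_z\otimes f_z\,d\mu(z)=1$, Jensen's inequality gives the Berezin-Lieb inequality
\begin{equation}\label{eq:BL}
\ell(A)\le\int\log\big(1+\langle Af_z,f_z\rangle\big)\,d\mu(z).
\end{equation}
It applies to $f_z=\pi(z)f$ with Lebesgue measure, for any unit vector $f\in L^2(\R)$.

Let $P_B$ be the projection of $L^2(\R^2)$ onto the functions with spectrum in $B$.

\begin{lemma}\label{lem:comp}
Let $B$ be bounded and measurable, and let $B'$ be compact.
\begin{enumerate}
\item[{\rm (i)}] If $w\ge0$ is bounded and integrable, then $\ell(P_BwP_B)\ge|B|\int\log(1+w)$.
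\item[{\rm (ii)}] If $w(z)=\|f(z)\|^2$ for a Hilbert space valued $L^2$ function $f$ with spectrum in $B'$, then $\ell(P_BwP_B)\le|\overline B+B'|\int\log(1+w)$.
\item[{\rm (iii)}] If $A\in OPW^2(B')$, and $\Gamma$ is either of the forms $Y\mapsto\|AY\|_{HS}^2$, $Y\mapsto\|YA\|_{HS}^2$ on $OPW^2(B)$, then $\ell(\Gamma)\le|\overline B+B'|\,\ell(A^*A)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $M$ be bounded and let $P,P'$ be orthogonal projections such that $MP=P'MP$ is Hilbert-Schmidt. Then
$$\tr P\log(1+M^*M)P\le\ell(PM^*MP)\le\tr P'\log(1+MM^*)P'.$$
The first inequality is Jensen's, in an eigenbasis of $PM^*MP$. For the second, $\log(1+MPM^*)$ is unchanged by compression with $P'$, and it is at most $\log(1+MM^*)$ by operator monotonicity.

Take for $M$ multiplication by $\sqrt w$, by $f$, or by $A$ on the left or right, and let $P,P'$ correspond to $B$ and $\overline B+B'$. For (i), take $P'=1$ instead. It remains to note that $\tr P_BhP_B=|B|\int h$ for $h\ge0$, with $\tr h(z)$ as integrand when $h$ is operator valued. Likewise, multiplication by a positive trace class operator $X$, compressed to $OPW^2(B)$, has trace $|B|\tr X$.
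\end{IEEEproof}

\subsubsection{Information}

White noise is understood through its independent coordinates in an orthonormal basis. For a random vector $f$ of finite mean energy, independent of $n$, one has $I(f;f+n)\le\ell(\E f\otimes f)$, with equality for circular Gaussian $f$ \cite{Iha93}. Let $U$ be side information such that $(x,U)$ is independent of $(\xi,n)$. Since $I(x;y|U)=I(Hx;y|U)-I(Hx;y|x)$,
\begin{equation}\label{eq:side}
I(x;y)\le I(x;U)+\E\,\ell\big(\E[K_x|U]\big)-\E\,\ell(K_x).
\end{equation}

\subsubsection{Phase space}

The following facts are standard; see \cite{Gro01} for background. We have
$$\pi(u)\pi(u')=e^{\pi i[u,u']}\pi(u+u'),\qquad A_{e_u}=e^{-\pi|u|^2/2}\pi(u),\qquad |\langle\varphi_z,\varphi_w\rangle|=e^{-\pi|z-w|^2/2}.$$
Thus, for bounded $B$, the map $a\mapsto A_a$ is an invertible contraction from the range of $P_B$ onto $OPW^2(B)$. Further, $A_a^*A_a\le A_{|a|^2}$, $\langle K_x\varphi_z,\varphi_z\rangle=(|Vx|^2*\gamma)(z)$, and by Cauchy-Schwarz
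\begin{equation}\label{eq:rk}
|VA_ax|^2\le2\,|aVx|^2*e^{-\pi|\cdot|^2/2}.
\end{equation}

Let $Q$ be the smallest rectangle with integer vertices and sides parallel to the axes that contains $\{|z_1|\le T/2+L,\ |z_2|\le W/2+L\}$. Then $|Q|=N+o(N)$. The marginals of $|Vx|^2$ are $|x|^2*\varphi^2$ and $|\widehat x|^2*\varphi^2$, and Gaussian tails at distance $L$ are smaller than $1/\rho$. So, if $k$ is a fixed Gaussian or $k=\gamma$, every admissible input satisfies
\begin{equation}\label{eq:tail}
\E\int_{Q^c}\big(|Vx|^2+|Vx|^2*k\big)=O(N).
\end{equation}

We also need a bandlimited cutoff $\psi$. Widen $Q$ by $\min(T,W)^{1/2}$ on each side, and convolve its indicator with a Schwartz probability density, independent of $T,W$, with spectrum in $D_{1/L}$. Then $0\le\psi\le1$ and $\int\psi=N+o(N)$. As $T,W\to\infty$,
\begin{equation}\label{eq:psi}
\psi(z+h)\to1\quad\text{uniformly for $z\in Q$ and $h$ in bounded subsets of $\C^2$.}
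\end{equation}
In particular $\int_{Q^c}\psi=o(N)$.

For integrable $m\ge0$ with bounded support, put $F_mf=\int f(u)\sqrt{m(u)}\,e_u\,du$. For integrable $w\ge0$ let $\Gamma_m[w]$ be the form $f\mapsto\int w|F_mf|^2$ on $L^2(\{m>0\})$. Its trace is $\|m\|_1\|w\|_1$, and
\begin{equation}\label{eq:dual}
\ell(\Gamma_m[w])=\ell\Big(\int m(u)\,(\sqrt w\,e_u)\otimes(\sqrt w\,e_u)\,du\Big).
\end{equation}
This quantity is therefore increasing and subadditive in each of $m$ and $w$.

\begin{lemma}\label{lem:szego}
Fix $m$ and $\beta>0$, and let $s=|\{m>0\}|$.
\begin{enumerate}
\item[{\rm (i)}] $\ell(\Gamma_m[\rho^\beta\one_Q])\le\beta sNL+o(NL)$.
\item[{\rm (ii)}] Uniformly for $0\le w\le\rho\one_Q$, we have $\ell(\Gamma_m[w])\ge s\int\log(1+w)-o(NL)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Apply \eqref{eq:BL} to \eqref{eq:dual} on $L^2(Q)$, with the vectors $|Q|^{-1/2}e_u$ and the measure $|Q|\,du$. This gives the bound $|Q|\int\log(1+\rho^\beta m_Q)$, where $m_Q$ is a Fej\'er mean of $m$. As $T,W\to\infty$, $m_Q\to m$ in $L^1$. As $\rho\to\infty$, $L^{-1}\int\log(1+\rho^\beta m)\to\beta s$ by dominated convergence.

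(ii) For $0<\delta<1$, Lemma~\ref{lem:comp}(i) gives the lower bound $|\{m>\delta\}|\int\log(1+\delta w)$. Removing $\delta$ from the integral costs $O(N)$. Now let $\delta\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:det}}

For entire functions of exponential type in one variable, put
$$(f,g)=\frac1\pi\int_\C f(\lambda)\,g(\bar\lambda)\,e^{-|\lambda|^2}\,d\lambda,$$
where $d\lambda$ is area measure. Then $(e^{\alpha\lambda},e^{\beta\lambda})=e^{\alpha\beta}$, and
\begin{equation}\label{eq:shift}
(e^{\alpha\lambda}f,\,e^{\beta\lambda}g)=e^{\alpha\beta}\,\big(f(\cdot+\beta),\,g(\cdot+\alpha)\big).
\end{equation}
Indeed, this is clear when $f,g$ are exponentials, and every function of exponential type is an integral of exponentials over a circle.

Let $d_1=(1,i)/(2\sqrt\pi)$ and $d_2=(-1,i)/(2\sqrt\pi)$. For $a,b$ of exponential type on $\C^2$ define
\begin{equation}\label{eq:star}
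(a\star b)(z)=\big(a(z+\lambda d_1),\,b(z+\lambda d_2)\big).
\end{equation}
One computes $e_u\star e_{u'}=e^{\pi u\cdot u'+\pi i[u,u']}e_{u+u'}$. Hence $A_aA_b=A_{a\star b}$ whenever each of $a,b$ is a character or a bandlimited $L^2$ function.

\begin{lemma}\label{lem:product}
For $\sigma>0$ there are $C,L_0$ with the following property. If $L\ge L_0$, and $a,b$ are entire on $\C^2$ with $|a(z)|,|b(z)|\le e^{\sigma|z|}$ and $|a(0)b(0)|\ge e^{-L}$, then some $z_0\in\C^2$ satisfies
$$|z_0|\le CL^{7/8},\qquad|(a\star b)(z_0)|\ge e^{-CL^{7/8}}|a(0)b(0)| .$$
\end{lemma}

\begin{IEEEproof}
Put $\delta=L^{-3/4}$ and let $z_0$ maximize $|a(z)b(z)|e^{-\delta|z|^2}$. Then $\delta|z_0|^2\le L+2\sigma|z_0|$, so $|z_0|\le CL^{7/8}$. Also $|a(z_0)b(z_0)|\ge|a(0)b(0)|$, so both $|a(z_0)|$ and $|b(z_0)|$ are at least $e^{-CL}$.

Let $n(r)$ count the zeros of $\lambda\mapsto(ab)(z_0+\lambda d_1)$ in $|\lambda|\le r$. By maximality, the mean of $\log|(ab)(z_0+\lambda d_1)/(ab)(z_0)|$ over $|\lambda|=r$ is at most $\delta r^2$. By the growth bound it is also at most $C(L+r)$. Jensen's formula at radius $er$ gives
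$$n(r)\le C\min\{\delta r^2,\ L+r\}.$$
In particular $n(1)=0$ for large $L$. The zeros $\lambda_j$ of $f(\lambda)=a(z_0+\lambda d_1)$ are among those counted, so
$$\sum_j|\lambda_j|^{-2}\le2\int_1^\infty\frac{n(r)}{r^3}\,dr\le\delta':=CL^{-3/4}\log L .$$
By Hadamard's theorem, $f=f(0)e^{\alpha\lambda}f_1$ with $f_1=\prod_j(1-\lambda/\lambda_j)e^{\lambda/\lambda_j}$. Since $|(1-w)e^w|\le e^{|w|^2/2}$, we have $|f_1(\lambda)|\le e^{\delta'|\lambda|^2}$. Together with Schwarz's lemma on $|\lambda|\le\delta'^{-1/2}$, this yields
\begin{equation}\label{eq:flat}
|f_1(\lambda)-1|\le4\sqrt{\delta'}\,|\lambda|\,e^{\delta'|\lambda|^2},\qquad\lambda\in\C .
\end{equation}

To bound $\alpha$, average the inequality $(\operatorname{Re}\alpha\lambda)_+\le\log^+|f/f(0)|+\log^-|f_1|$ over $|\lambda|=L$. The mean of $\log^-|f_1|$ is at most that of $\log^+|f_1|$, because $f_1(0)=1$. Thus $|\alpha|L/\pi\le CL+\delta'L^2$, and $|\alpha|\le CL^{1/4}\log L$.

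In the same way $b(z_0+\lambda d_2)=b(z_0)e^{\beta\lambda}g_1(\lambda)$, with the same bounds for $\beta$ and $g_1$. By \eqref{eq:shift},
$$(a\star b)(z_0)=a(z_0)b(z_0)\,e^{\alpha\beta}\,\big(f_1(\cdot+\beta),\,g_1(\cdot+\alpha)\big).$$
We have $\delta'(1+|\alpha|^2+|\beta|^2)\le CL^{-1/4}\log^3L$. So by \eqref{eq:flat} the last factor tends to $1$ as $L\to\infty$, uniformly in $a,b$. Finally $|\alpha\beta|\le CL^{1/2}\log^2L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:det}]
Choose $R\ge r$ with $|D_R|\ge(1-\epsilon)|D_{R+r}|$, and let $\sigma=4\pi R+1$. For $f\in L^2$ with spectrum in $D_{2R}$, put $f^*(z)=\sup_{h\in\C^2}|f(z+h)|e^{-\sigma|h|}$. The sub-mean value property gives
\begin{equation}\label{eq:max}
f^*(z)^2\le C\int_{\C^2}|f(z+h)|^2e^{-2\sigma|h|}\,dh .
\end{equation}
Since $\|f(\cdot+h)\|_2\le e^{4\pi R|h|}\|f\|_2$, it follows that $\|f^*\|_2\le C\|f\|_2$.

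Let $b\in L^2$ have spectrum in $D_R$. Lemma~\ref{lem:product}, applied to $a(z+\cdot)/a^*(z)$ and $b(z+\cdot)/b^*(z)$, shows that on $\R^2$
$$|ab|\le e^{CL^{7/8}}(a\star b)^*+\rho^{-1}a^*b^* .$$
We square, integrate, and use $\|a\star b\|_2\le C\|A_aA_b\|_{HS}$ and \eqref{eq:max}. For large $\rho$ this gives
$$\rho^{1-\epsilon}\|ab\|_2^2\le\rho\|A_aA_b\|_{HS}^2+\frac C\rho\int_{\C^2}e^{-2\sigma|h|}\int a^*(z)^2|b(z+h)|^2\,dz\,dh .$$
This is an inequality between quadratic forms in $b$. The last form has trace at most $C\|a\|_2^2/\rho$, because evaluation at $z+h$ has squared norm at most $|D_R|e^{4\pi R|h|}$. Applying $\ell$ and Lemma~\ref{lem:comp}(i), (iii), we obtain
$$|D_R|\int\log(1+\rho^{1-\epsilon}|a|^2)\le|D_{R+r}|\,\ell(\rho A_a^*A_a)+C\|a\|_2^2/\rho ,$$
which proves the theorem.
\end{IEEEproof}

\subsection{Two lemmas on plurisubharmonic functions}

Translating $\gamma$ only applies a fixed unitary to the output. In this subsection and the next we may therefore assume $0\in S$. From now on
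$$m(u)=\gamma(u)e^{\pi|u|^2},\qquad\kappa(z)=e^{-|z|^2}.$$
Let $\phi$ be a continuous plurisubharmonic function on $\C^2$ with
\begin{equation}\label{eq:growth}
0\le\phi(z)\le L+C+\sup_{u\in S}\log|e_u(z)|^2 .
\end{equation}
The supremum is at most $C|\Im z|$. For $z\in\R^2$ put
$$\phi^\sharp(z)=\max\{\phi(z+h):h\in\C^2,\ |h|\le L^{2/3}\}.$$
Divide $Q$ into unit squares $\square$, and let $v$ be the function on $Q$ equal to $\lceil\max_\square\phi\rceil$ on $\square$. Both lemmas below hold uniformly in $\phi$.

\begin{lemma}\label{lem:smooth}
$\int_Q\phi^\sharp\le\int_Q\phi+o(NL)$.
\end{lemma}

\begin{IEEEproof}
Poisson majorization in a half-plane, applied in each variable, gives $\phi(z+i\zeta)\le(\mathcal P_\zeta*\phi)(z)+C|\zeta|$ for $z,\zeta\in\R^2$. Here $\mathcal P_\zeta$ is a product of two Poisson kernels.

For $|h|\le L^{2/3}$, bound $\phi(z+h)$ by its mean over the complex ball of radius $L^{5/6}$ about $z+h$. As $\phi\ge0$, this is at most $(1+L^{-1/6})^4$ times the mean over the ball of radius $L^{5/6}+L^{2/3}$ about $z$. Hence
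$$\phi^\sharp\le\mu*\phi+CL^{5/6}$$
for a probability measure $\mu$ on $\R^2$ depending only on $L$. Finally,
$$\int_Q(\mu*\phi-\phi)\le CL\int|Q\,\triangle\,(Q+h)|\,d\mu(h)=o(N).$$
\end{IEEEproof}

\begin{lemma}\label{lem:root}
For fixed $C_0>0$ and $\tau\in(0,1]$,
$$\ell\big(\Gamma_m[C_0\,(e^{\tau v}\one_Q)*\kappa]\big)\le\tau\,|\overline S+\tau\co S|\int_Qv+o(NL).$$
\end{lemma}

\begin{IEEEproof}
We use the following case of the Ohsawa-Takegoshi theorem \cite{OT87}, obtained by extending from a point to a line and then to $\C^2$. If $\Phi$ is continuous and plurisubharmonic on $\C^2$ and $w\in\C^2$, there is an entire $f_w$ with $|f_w(w)|^2=e^{\Phi(w)}$ and
$$\int_{\C^2}\frac{|f_w(z)|^2e^{-\Phi(z)}}{(1+|z_1-w_1|^2)^2(1+|z_2-w_2|^2)^2}\,dz\le C,$$
where $C$ is absolute. Take $\Phi=\tau\phi$ and $w\in\R^2$. By the sub-mean value property,
$$|f_w(z)|^2\le C(1+|z-w|)^8\max_{|h|\le1}e^{\tau\phi(z+h)} .$$
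By \eqref{eq:growth} and the Paley-Wiener-Schwartz theorem, $f_w$ has spectrum in $\tau\co S$.

Fix $\epsilon>0$ and a Schwartz function $k$ with spectrum in $D_\epsilon$ and $k(0)=1$. It satisfies $|k(z)|^2\le C(1+|z|)^{-12}e^{C|\Im z|}$. In each square of $Q$ choose a point $w$ where $\phi$ is maximal. Summing over these points, put
$$\omega(z)=\sum_w\int_{h\in\C^2,\ |h|\le L^{2/3}-1}|f_w(z+h)\,k(z+h-w)|^2\,dh .$$
This is the squared norm of a vector valued $L^2$ function with spectrum in $\tau\co S+D_\epsilon$.

If $z$ is within distance $L^{2/3}-4$ of $\square$, the sub-mean value property shows that the value of $e^{\tau v}$ on $\square$ is at most $C\omega(z)$. Since $e^v\le C\rho$, and the tail of $\kappa$ at that distance has mass less than $1/\rho$,
$$C_0\,(e^{\tau v}\one_Q)*\kappa\le C\omega+\omega',\qquad\omega'\ge0,\quad\int\omega'=O(N).$$
So it suffices to estimate $\ell(\Gamma_m[C\omega])$. The bounds on $f_w$ and $k$ give
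$$\omega(z)\le e^{CL^{2/3}}e^{\tau\phi^\sharp(z)}\sum_w(1+|z-w|)^{-4}.$$
Thus $C\omega\le\rho^2$ and $\int_{Q^c}\omega=o(N)$. For each fixed $M$, Lemma~\ref{lem:smooth} gives $\int\log(1+CM\omega)\le\tau\int_Qv+o(NL)$.

Now use $m\le M\one_S+m\one_{\{m>M\}}$. Lemma~\ref{lem:comp}(ii) for the first part and Lemma~\ref{lem:szego}(i) for the second yield
$$\ell(\Gamma_m[C\omega])\le\tau\,|\overline S+\tau\co S+D_\epsilon|\int_Qv+2\,|\{m>M\}|\,NL+o(NL).$$
Let $\epsilon\to0$ and $M\to\infty$.
\end{IEEEproof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:bounds}}

Let $x$ be admissible and $s=|S|$. Define $\Psi_x:L^2(S)\to L^2(\R)$ by
$$\Psi_xf=\int f(u)\sqrt{\gamma(u)}\,\pi(u)x\,du=A_{F_mf}\,x ,$$
so that $K_x=\Psi_x\Psi_x^*$. Put $\Sigma_x=(1+\Psi_x^*\Psi_x)^{-1}$. With an orthonormal basis $(f_i)$ of $L^2(S)$, let
$$q(z)=\sum_i|(F_m\Sigma_x^{1/2}f_i)(z)|^2,\qquad\phi=\log(1+\rho q).$$
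The function $q$ is the squared norm of a holomorphic map into $\ell^2$, and $q(z)\le\int m(u)|e_u(z)|^2du$. So $\phi$ is plurisubharmonic and satisfies \eqref{eq:growth}. Let $v$ be the associated step function, and put
$$\bar v=\frac1{NL}\,\E\int_Qv,\qquad\mathcal R=\frac1{NL}\,\E\,\ell(K_x).$$
Then $0\le\bar v\le1+o(1)$. By \eqref{eq:tail} we also have
\begin{equation}\label{eq:rank}
\E\tr K_x(1+K_x)^{-1}\le|Q|+\E\int_{Q^c}\langle K_x\varphi_z,\varphi_z\rangle\,dz=O(N).
\end{equation}
We apply \eqref{eq:side} with side information $U=(U_1,U_2,U_3)$.

\smallskip\noindent{\em Step 1: local power levels.}
Let $p$ be the function on $Q$ equal to $1+\lfloor\rho^{-1}\int_\square|Vx|^2*e^{-|\cdot|}\rfloor$ on each square $\square$. Then $\E\int_Qp=O(N)$. By \eqref{eq:rk} with $a=1$,
\begin{equation}\label{eq:peak}
|Vx(w)|^2\le C\rho\,p(z)\,e^{|z-w|},\qquad z\in Q,\ w\in\R^2 .
\end{equation}
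Let $U_1=(v,p)$. Each value of $v$ is an integer in $[0,L+C]$, and the entropy of a positive integer random variable is at most its mean. Hence
\begin{equation}\label{eq:U1}
I(x;U_1)\le|Q|\log(L+C)+O(N)=o(NL).
\end{equation}

\smallskip\noindent{\em Step 2: an operator that almost annihilates the input.}
Given $x$, let $U_2$ be $\Sigma_x^{1/2}$ applied to a new white noise on $S$. Put $\Gamma=\Gamma_m[\rho e^{-v}\one_Q]$, which depends only on $U_1$. Then $I(x;U_2|U_1)$ is at most the mean relative entropy of the Gaussian law with covariance $\Sigma_x$ with respect to the one with covariance $(1+\Gamma)^{-1}$. That relative entropy equals
$$\ell(K_x)-\ell(\Gamma)+\tr(\Sigma_x-1)+\tr\Gamma\Sigma_x .$$
The third term is nonpositive, and the fourth is $\int_Q\rho e^{-v}q\le|Q|$. Lemma~\ref{lem:szego}(ii) therefore gives
\begin{equation}\label{eq:U2}
0\le I(x;U_2|U_1)\le\big(\mathcal R-s(1-\bar v)\big)NL+o(NL).
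\end{equation}

Given $x$, the field $a=F_mU_2$ is circular Gaussian with variance $q(z)\le C$ on $\R^2$. Put $A=A_{\psi a}$. By \eqref{eq:rank}, $\E\|A_ax\|^2=\E\tr\Psi_x\Sigma_x\Psi_x^*=O(N)$. By \eqref{eq:tail} and \eqref{eq:psi}, $\E\|(1-\psi)aVx\|_2^2=O(N)$. Hence
\begin{equation}\label{eq:ann}
\E\|Ax\|^2=O(N).
\end{equation}

\smallskip\noindent{\em Step 3: the input is almost known.}
Let $B=A_b$ with $b=\rho^{-1}(e^v\one_Q)*\kappa$. We claim that
\begin{equation}\label{eq:gap}
\E\,\ell(\rho A^*A+\rho B)-\E\,\ell(\rho A^*A)=o(NL).
\end{equation}
By concavity, conditionally on $x$, and by \eqref{eq:BL}, the first term is at most
$$\E\int\log\big(1+\rho\,(\psi^2q+b)*e^{-\pi|\cdot|^2}\big).$$
The integral over $Q^c$ is $o(N)$. On $Q$ the integrand is at most $\phi^\sharp+C$, since Gaussian tails at distance $L^{2/3}-2$ are smaller than $1/\rho$. By Lemma~\ref{lem:smooth}, the first term is thus at most $\E\int_Q\phi+o(NL)$.

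For the second term, apply Theorem~\ref{thm:det} to $\psi a$. Here $\E\|\psi a\|_2^2=O(N)$, and $|a(z)|^2$ is $q(z)$ times a standard exponential variable. Using \eqref{eq:psi} and $\log(1+tt')\ge\log(1+t)-\log^+(1/t')$, we get
$$\E\,\ell(\rho A^*A)\ge\E\int_Q\phi-2\epsilon NL-O(N)$$
for every $\epsilon>0$ and all $\rho\ge\rho_0(\epsilon)$. This proves \eqref{eq:gap}.

Let $X=\E[x\otimes x\,|\,U_1,U_2]$ and $Y=B^{1/2}XB^{1/2}$. For positive trace class $X',B'$ one has $\det(1+X'B')\le\det(1+X')\det(1+B')$, because
$$\det\big(1+(1+X')B'\big)=\det(1+X')\det\big((1+X')^{-1}+B'\big).$$
Apply this with $M=\rho^{-1}+A^*A$, $X'=M^{1/2}XM^{1/2}$ and $B'=M^{-1/2}BM^{-1/2}$. By \eqref{eq:submod}, \eqref{eq:ann} and \eqref{eq:gap},
$$\E\,\ell(Y)\le\E\langle Mx,x\rangle+\E\,\ell(\rho A^*A+\rho B)-\E\,\ell(\rho A^*A)=o(NL).$$
Let $U_3=B^{1/2}x+n'$ with a new white noise $n'$. Then
\begin{equation}\label{eq:U3}
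I(x;U_3|U_1,U_2)\le\E\,\ell(Y)=o(NL).
\end{equation}
Write $x_1=\E[x|U]$ and $x_2=x-x_1$. Given $(U_1,U_2)$, the linear estimate $Y(1+Y)^{-1}U_3$ of $B^{1/2}x$ has mean square error $\tr Y(1+Y)^{-1}\le\ell(Y)$. The conditional mean does at least as well, so
\begin{equation}\label{eq:mmse}
\E\langle Bx_2,x_2\rangle=o(NL).
\end{equation}

\smallskip\noindent{\em Step 4: the entropy of the output.}
Put $j=\min\{1,e^{\tau v}/\rho\}/p$ on $Q$ and $j=1$ on $Q^c$, and let $J=A_j$. Then $0<J\le1$, and $1-J$ is trace class. Jensen's inequality in an eigenbasis of $J$ gives $-\log\det J\le\int\log(1/j)$. Hence
\begin{equation}\label{eq:J}
\E[-\log\det J]\le(1-\tau\bar v)NL+O(N).
\end{equation}

For positive trace class $K$ we have $J^{1/2}(1+K)J^{1/2}\le1+J^{1/2}KJ^{1/2}$. We use this for $K=\E[K_x|U]=K_{x_1}+\E[K_{x_2}|U]$, together with $K_{x_1}\le2K_x+2K_{x_2}$. The result is
\begin{equation}\label{eq:out}
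\E\,\ell\big(\E[K_x|U]\big)\le\E[-\log\det J]+\E\,\ell(2\Psi_x^*J\Psi_x)+3\,\E\tr JK_{x_2}.
\end{equation}

The function $v$ is constant on unit squares, and $\gamma$ is integrable with bounded support. So $\int(j\one_Q)(z+u)\gamma(u)\,du\le Cb(z)$, and
$$\tr JK_{x_2}=\int j\,(|Vx_2|^2*\gamma)\le C\langle Bx_2,x_2\rangle+\int_{Q^c}|Vx_2|^2*\gamma .$$
Since $\E|Vx_2|^2\le\E|Vx|^2$, the last term of \eqref{eq:out} is $o(NL)$ by \eqref{eq:mmse} and \eqref{eq:tail}.

For the middle term, \eqref{eq:rk} gives
$$\Psi_x^*J\Psi_x\le\Gamma_m\big[2|Vx|^2\,(j*e^{-\pi|\cdot|^2/2})\big].$$
The part coming from $j\one_{Q^c}$ has mean trace $O(N)$ by \eqref{eq:tail}. By \eqref{eq:peak}, the weight coming from $j\one_Q$ is at most $C(e^{\tau v}\one_Q)*\kappa$. Lemma~\ref{lem:root} now yields
\begin{equation}\label{eq:mid}
\E\,\ell(2\Psi_x^*J\Psi_x)\le\tau\,|\overline S+\tau\co S|\,\bar v\,NL+o(NL).
\end{equation}

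\smallskip\noindent{\em Step 5: conclusion.}
Insert \eqref{eq:U1}, \eqref{eq:U2}, \eqref{eq:U3} and \eqref{eq:J}--\eqref{eq:mid} into \eqref{eq:side}. The unknown quantity $\mathcal R$ cancels, and
$$\frac{I(x;y)}{NL}\le(1-\bar v)(1-s)+\bar v\,\big(1-\tau+\tau|\overline S+\tau\co S|\big)+o(1).$$
This proves the upper bound in \eqref{eq:bounds}.

Now let $s\le1$ and take $\tau=1$. In place of \eqref{eq:mid}, use $\ell(2\Psi_x^*J\Psi_x)\le\ell(K_x)+\tr K_x(1+K_x)^{-1}$ and \eqref{eq:rank}. Since $s(1-\bar v)\le\mathcal R+o(1)$ by \eqref{eq:U2}, we obtain
$$\frac{I(x;y)}{NL}\le(1-s)(1-\bar v)+\mathcal R+o(1)\le\frac{\mathcal R}s+o(1).$$
On the other hand, \eqref{eq:BL}, \eqref{eq:tail} and Jensen's inequality give $\ell(\E K_x)\le NL+O(N)$. So \eqref{eq:side} without side information gives $I(x;y)/(NL)\le1-\mathcal R+o(1)$. The smaller of $\mathcal R/s$ and $1-\mathcal R$ is at most $1/(1+s)$.\hfill$\blacksquare$

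\subsection{Proof of the lower bound in Theorem~\ref{thm:bounds}}

Put $G=A_\psi$. Then $0\le G\le1$ and $G\in OPW^2(D_{1/L})$.

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item[{\rm (i)}] If a random tempered distribution $f$ satisfies $\E|Vf(z)|^2\le C_0$ for all $z$, then $\sqrt{\rho/(2C_0)}\,Gf$ is admissible for large $T,W$.
\item[{\rm (ii)}] $\|G\|_{HS}^2=N+o(N)$, and $\int_{Q^c}\|G\pi(z)f_0\|^2dz=o(N)$ for each unit vector $f_0$.
\item[{\rm (iii)}] Let $E\subseteq\R$ be a periodic repetition of an interval, with density $d$. The set $E$ may depend on $\rho$. For fixed $c>0$,
$$\ell(c\rho\,G\one_EG)\le dNL+O(N),\qquad\E\,\ell\big(c\rho\,(HG)\one_E(HG)^*\big)\ge dNL-o(NL).$$
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) We have $Gf=V^*(\psi Vf)$, so $\E\|Gf\|^2\le C_0\int\psi$. Let $Q_0$ be $Q$ narrowed by $\min(T,W)^{1/2}$ on each side. The part of $\psi Vf$ outside $Q_0$ has mean energy $o(N)$. By the formula for the marginals, $V^*\one_{Q_0}$ followed by the projection onto $|t|>T/2$, or onto $|\nu|>W/2$, has norm tending to zero. So the energy outside the time and frequency intervals is $o(N)$.

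(ii) By \eqref{eq:psi}, $\|(1-G)\pi(z)f_0\|^2\le\int(1-\psi)^2|V\pi(z)f_0|^2$ tends to zero uniformly on $Q$. Moreover $\int\|G\pi(z)f_0\|^2dz=\|G\|_{HS}^2\le\int\psi$. Both claims follow.

(iii) Use \eqref{eq:BL} with a window $f_0$ supported in $[-\epsilon,\epsilon]$. The integral over $Q^c$ is $o(N)$. On $Q$ we have $\|\one_EG\pi(z)f_0\|\le1$, and this norm tends to zero uniformly where $z_1$ has distance more than $\epsilon$ from $E$. Letting $T,W\to\infty$ and then $\epsilon\to0$ gives the first bound.

The operator $HG=\int\sqrt\gamma\,\xi\,\pi(u)G\,du$ is a Gaussian Hilbert-Schmidt operator. By \eqref{eq:star} it equals $A_a$, where $a$ has spectrum in $\overline S+D_1$ and $a(z)$ is circular Gaussian with variance
$$\int m(u)\,\big|\psi\big(z+\sqrt\pi\,(t+i\nu)d_2\big)\big|^2\,du,\qquad u=(t,\nu).$$
This variance tends to $\|m\|_1$ uniformly on $Q$, and its integral is $O(N)$. So Theorem~\ref{thm:det} gives the second bound for $E=\R$. For general $E$, note that $\E(HG)^*(HG)=\|\gamma\|_1G^2$. By concavity and the first bound,
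$$\E\,\ell\big(c\rho\,(HG)\one_{E^c}(HG)^*\big)\le(1-d)NL+O(N).$$
Subadditivity finishes the proof.
\end{IEEEproof}

To prove the lower bound, take $x=\sqrt{\rho/2}\,G\zeta$ with a white noise $\zeta$. By the chain rule,
$$I(x;y)\ge I(x;y|\xi)-I(\xi;y|x)=\E\,\ell\big(\tfrac\rho2(HG)(HG)^*\big)-\E\,\ell(K_x).$$
The first term is at least $NL-o(NL)$ by Lemma~\ref{lem:G}(iii). Since $\Psi_x^*\Psi_x\le\Gamma_m[|Vx|^2]$, the second is at most $\ell(\Gamma_m[\E|Vx|^2])$. Here $\E|Vx(z)|^2=\frac\rho2\|G\varphi_z\|^2$ is at most $\rho$ and has integral $o(N)$ over $Q^c$. By Lemma~\ref{lem:szego}(i), the second term is at most $|S|NL+o(NL)$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

For (a), compactness gives $|\Omega+D_\epsilon|\to|\Omega|$ as $\epsilon\to0$, so $s_0(\Omega)>0$. Optimizing \eqref{eq:bounds} over $\tau$ gives $1-|S|\le\chi^-\le\chi^+\le\max\{1-|S|,\,1-s_0(\Omega)\}$, as required.

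For (b) we use the following case of \cite[Theorem II.8]{PW15}, with weights provided by \cite{LPW05}. Let $n_0$ be prime and $T_0=n_0^{-1/2}$. If $\Omega_2$ is a union of $n_0$ squares of the grid $T_0\Z^2$ inside $(-\sqrt{n_0}/2,\sqrt{n_0}/2)^2$, then $OPW^2(\Omega_2)$ is identified by a train $g=\sum_jc_j\delta_{jT_0}$ with $n_0$-periodic weights. Both $g$ and $\widehat g$ are supported in $T_0\Z$.

The support will have two parts. One is finely fragmented and is learned from bursts of $g$. The other is not identified by $g$, and its response takes up a fraction of each burst smaller than its area.

\smallskip\noindent{\em Step 1: the support.}
For a large prime $n_0$, the set $\Omega\cap(-\sqrt{n_0}/2,\sqrt{n_0}/2)^2$ contains a union $\Omega_1$ of open grid squares whose area $\omega$ satisfies $1-1/\omega>\frac45(1-1/|\Omega|)$. In particular $\omega>1$. Let $\Omega_2$ consist of $n_0$ of these squares, and let $g$ be as above.

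Put $\beta=s/(2\omega)<1/2$ and $\theta_0=s/(2-2\beta)<1$. Then
$$(1-\theta_0)(1-s/2)=1-s+\theta_0\frac s2\Big(1-\frac1\omega\Big)\ge1-s+\frac{s^2}4\Big(1-\frac1\omega\Big).$$
So we can fix a rational $\theta\in(\theta_0,1)$ with
\begin{equation}\label{eq:theta}
(1-\theta)(1-s/2)>1-s+\frac15\Big(1-\frac1{|\Omega|}\Big)s^2 .
\end{equation}
For a large integer $\Lambda$, let $\Delta=\Lambda/T_0$ and
\begin{align*}
Z_1&=\{(t,\nu)\in\Omega_1:\ t\in T_0(\Z+(0,\beta))\},\\
Z_2&=\{(t,\nu)\in\Omega_2:\ t\in T_0(\Z+(\beta,1)),\ \nu\in\Delta^{-1}(\Z+(0,\theta))\}.
\end{align*}
These disjoint open sets have areas $s/2$ and $(1-\beta)\theta>s/2$. Choose finite unions of closed rectangles $S_i\subseteq Z_i$ of total area $s$, and let $S=S_1\cup S_2$ and $\gamma=\one_S$. The set $S$ does not depend on $\rho$, and $S_i+D_{1/L}\subseteq Z_i$ for large $\rho$. We write $\eta=\eta_1+\eta_2$ for the corresponding splitting of $\eta\in L^2(S)$.

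\smallskip\noindent{\em Step 2: the input.}
Choose $r$ with $|t|\le r-1$ on $\Omega_1$. Choose an integer $k=L/\sqrt\Lambda+O(1)$ such that $\theta k$ is an integer, and put $P=k\Delta$. Define
$$E_0=[0,\theta P]+P\Z,\qquad E=[\theta P+3r,\,P-3r]+P\Z .$$
Let $g_0$ be the restriction of $g$ to $E_0+[-r,r]$. With a white noise $\zeta$ and a fixed small $c\in(0,1]$, the input
$$x=\sqrt{c\rho}\;G(g_0+\one_E\zeta)$$
is admissible by Lemma~\ref{lem:G}(i).

Let $y_0$ be the restriction of $y$ to $E_0\cap T_0(\Z+(\beta,1))$, and $y_1$ its restriction to $E+(-r,r)$. Then $y_0$ is independent of $x$, while $y_1$ contains the whole response to $\one_E\zeta$ and none of the response to $g_0$. By the chain rule,
\begin{equation}\label{eq:chain}
I(x;y)\ge I(x;y_1|y_0)\ge I(x;y_1|\xi)-I(\xi;y_1|x,y_0).
\end{equation}
By Lemma~\ref{lem:G}(iii), $I(x;y_1|\xi)\ge(1-\theta)NL-o(NL)$.

\smallskip\noindent{\em Step 3: the bursts determine $\eta_2$.}
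On $E_0$ the responses to $g_0$ and to $g$ agree. The function $H_{\eta_1}Gg$ is supported in $T_0(\Z+(0,\beta))$, and $f=H_{\eta_2}Gg$ in $T_0(\Z+(\beta,1))$. So the energy of the signal part of $y_0$ is the form
$$\Gamma_0(\eta)=c\rho\,\|\one_{E_0}f\|^2 .$$
Since $T_0\Z\subseteq\Delta^{-1}\Z$, the Fourier transform of $f$ is supported in $\Delta^{-1}(\Z+[0,\theta])$. We claim that this implies
\begin{equation}\label{eq:bunch}
\|f\|^2\le4^k\,\|\one_{E_0}f\|^2 .
\end{equation}
For almost every $t\in[0,\Delta)$ there is $h_t\in L^2[0,\theta]$ with $f(t+j\Delta)=\int_0^\theta h_t(\lambda)e^{2\pi ij\lambda}d\lambda$ for all $j\in\Z$. With $w_j=e^{2\pi ij/k}$, Parseval's identity gives
$$\sum_{l\in\Z}|f(t+j\Delta+lP)|^2=\frac1k\int_0^{1/k}\Big|\sum_{l=0}^{\theta k-1}h_t(\lambda+l/k)\,w_j^l\Big|^2d\lambda .$$
The product of $|w_j-w_{j'}|$ over all other $k$th roots of unity $w_{j'}$ is $k$, and each factor is at most $2$. So each Lagrange polynomial for the nodes $w_0,\dots,w_{\theta k-1}$ has coefficient vector of norm at most $2^k/k$. The inverse of the corresponding Vandermonde matrix therefore has squared norm at most $4^k/k$. Summing over $0\le j<\theta k$ and integrating in $t$ proves \eqref{eq:bunch}.

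Define the forms
$$\Gamma_1(\eta)=\|H_{\eta_1}G\one_E\|_{HS}^2,\qquad\Gamma_2(\eta)=\|H_{\eta_2}G\|_{HS}^2 .$$
Since $H_{\eta_2}G\in OPW^2(\Omega_2)$ and $g$ identifies that space, \eqref{eq:bunch} gives $\Gamma_0\ge\rho'\Gamma_2$ with $\rho'=4^{-k}\rho/C\le\rho$.

\smallskip\noindent{\em Step 4: the remaining cost.}
Averaged over $\zeta$, the energy of the signal part of $y_1$ is the form $c\rho\|H_\eta G\one_E\|_{HS}^2$, which is at most $2\rho\Gamma_1+2\rho\Gamma_2$. By concavity and \eqref{eq:submod},
\begin{align}
I(\xi;y_1|x,y_0)&\le\ell(\Gamma_0+2\rho\Gamma_1+2\rho\Gamma_2)-\ell(\Gamma_0)\nonumber\\
&\le\ell(2\rho\Gamma_1)+\ell(3\rho\Gamma_2)-\ell(\rho'\Gamma_2).\label{eq:cost}
\end{align}
Lemmas~\ref{lem:comp}(iii) and~\ref{lem:G}(iii) give $\ell(3\rho\Gamma_2)\le|S_2|NL+o(NL)$. Since $0\le\Gamma_2\le1$ and $\tr\Gamma_2=|S_2|\,\|G\|_{HS}^2$, we have $\ell(\rho'\Gamma_2)\ge|S_2|\,\|G\|_{HS}^2\log(1+\rho')$. Hence
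\begin{equation}\label{eq:cost2}
\ell(3\rho\Gamma_2)-\ell(\rho'\Gamma_2)\le2\Lambda^{-1/2}NL+o(NL).
\end{equation}

To treat $\Gamma_1$, we majorize $\one_E$ by a trigonometric polynomial. Let $\epsilon=\Lambda^{-1/4}$ and $M=\lceil L\rceil$. The probability density proportional to
$$\Big(\frac{\sin(\pi\epsilon t/M)}{\pi\epsilon t/M}\Big)^{2M}$$
has Fourier support in $[-\epsilon,\epsilon]$. Its mass outside $|t|\le M/\epsilon$ is at most $C\sqrt M\pi^{-2M}\le1/\rho$. Let $\mu$ be twice its convolution with the indicator of $E+[-M/\epsilon,M/\epsilon]$. Then $\one_E\le\mu\le2$, and $\mu\le2/\rho$ outside $E+[-2M/\epsilon,2M/\epsilon]$. For large $\rho$ that set has density at most $1-\theta+5\epsilon$.

We have $G\mu\in OPW^2(D_{2\epsilon})$ and $\Gamma_1(\eta)\le\|H_{\eta_1}G\mu\|_{HS}^2$. By Lemmas~\ref{lem:comp}(iii) and~\ref{lem:G},
\begin{equation}\label{eq:cost1}
\ell(2\rho\Gamma_1)\le|\overline{Z_1}+D_{2\epsilon}|\;\ell(2\rho\,G\mu^2G)\le|\overline{Z_1}+D_{2\epsilon}|\,(1-\theta+5\epsilon)NL+O(N).
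\end{equation}

Combining \eqref{eq:chain} with \eqref{eq:cost}--\eqref{eq:cost1} gives
$$\chi^-(\one_S)\ge1-\theta-|\overline{Z_1}+D_{2\epsilon}|\,(1-\theta+5\epsilon)-2\epsilon^2 .$$
The set $Z_1$ does not depend on $\Lambda$, so the right side tends to $(1-\theta)(1-s/2)$ as $\Lambda\to\infty$. By \eqref{eq:theta}, any sufficiently large $\Lambda$ proves (b).\hfill$\blacksquare$

\section{Conclusion}

We have compared the dead-time capacity of \cite{PW15} with the pre-log of the continuous-time WSSUS Rayleigh channel, in the limit of large duration and bandwidth. The pre-log equals $1-|S|$ for all sufficiently sparse channels inside a compact region of area less than one, and for all channels inside a convex region of area at most $4/17$. Every open region of area greater than one contains arbitrarily sparse channels with a larger pre-log.

We have not treated regions of area exactly one, and we do not claim that $s_0(\Omega)$ or the constant $4/17$ is optimal. The exact pre-log of the channels that violate the linear law is also left open.

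\end{document}
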